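# Robinson's implicit function theorem for underdetermined semidifferentiable systems

Claude

*Autonomous unpublished manuscript*

**Abstract** The implicit function theorems of Robinson and of Dontchev and Rockafellar transfer unique solvability from an approximating system to a given one. We prove a finite-dimensional counterpart in which solutions need not be isolated and the whole solution set is transferred. Let $f$ be a locally Lipschitz function from an open subset of $\mathbb R^n$ to $\mathbb R^m$ that is directionally differentiable at every point, and suppose that all matrices in its Clarke generalized Jacobians have rank $m$. We show that $f$ becomes a $C^\infty$ submersion after a homeomorphic change of variables arbitrarily close to the identity. In particular, its level sets are topological manifolds. Two such functions on $\mathbb R^n$, with Jacobians in one compact convex set of surjective matrices, are carried into each other by a homeomorphism whose displacement is bounded by a multiple of their difference. No strict approximation is assumed, and the kernels of the Jacobians need not have a common complement. We deduce an implicit function theorem with an estimate of Robinson's type, and apply it to generalized equations with convex graph and to variational inequalities. The changes of variables are not asserted to be Lipschitz.

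**Keywords** Implicit function theorems · Semiderivatives · Generalized Jacobians · Topological submersions · Constraint systems · Variational inequalities

**Mathematics Subject Classification** 49J52 · 26B10 · 49J53 · 90C31

## 1 Introduction

Robinson's theorem [14] and its extensions concern the generalized equation

$$f(p,x)+F(x)\ni 0 \tag{1}$$

and its solution mapping $S(p)=\{x\mid f(p,x)+F(x)\ni0\}$. In this paper $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ and $F:\mathbb R^n\rightrightarrows\mathbb R^m$. Vectors carry the Euclidean norm and matrices the operator norm, both written $|\cdot|$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and the closed unit ball of matrices is $\mathbb B$. "Smooth" means $C^\infty$.

Dontchev and Rockafellar [5] compare $f$ with a model $h:\mathbb R^n\to\mathbb R^m$ through the modulus

$$\widehat{\operatorname{lip}}_x(f-h;(\bar p,\bar x))=\limsup_{\substack{x,x'\to\bar x,\ p\to\bar p\\ x\ne x'}}\frac{|f(p,x)-h(x)-f(p,x')+h(x')|}{|x-x'|}.$$

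**Theorem 1.1** (extended Robinson theorem [5, Theorem 2.1]). *Let $\bar x\in S(\bar p)$, let $f(\cdot,\bar x)$ be continuous at $\bar p$, and let $h(\bar x)=f(\bar p,\bar x)$. Suppose that $\widehat{\operatorname{lip}}_x(f-h;(\bar p,\bar x))<\mu$, and that $(h+F)^{-1}$ has a single-valued localization at $0$ for $\bar x$ with Lipschitz modulus less than $\kappa$. If $\kappa\mu<1$, then $S$ has a single-valued localization $s$ at $\bar p$ for $\bar x$, and for $p,p'$ near $\bar p$*

$$|s(p')-s(p)|\le\frac{\kappa}{1-\kappa\mu}\,|f(p',s(p))-f(p,s(p))|. \tag{2}$$

This theorem does not apply when there are more unknowns than equations, as in most constraint systems. For smooth data that case is covered by another form of the classical theorem.

**Theorem 1.2** (classical submersion theorem). *Let $f:\mathbb R^n\to\mathbb R^m$ be continuously differentiable around $\bar x$, with $Df(\bar x)$ surjective. Then there is a local diffeomorphism $\Phi$ fixing $\bar x$ such that $f(\Phi(x))=f(\bar x)+Df(\bar x)(x-\bar x)$ near $\bar x$.*

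Here the approximation determines all the solution sets, up to a change of variables. Our aim is to prove a statement of this kind for nonsmooth data.

**Generalized Jacobians.** For a locally Lipschitz function $f$, Clarke's generalized Jacobian $\partial f(x)$ is the convex hull of the limits of $Df(x_j)$ as $x_j\to x$ through points of differentiability. It is compact and upper semicontinuous in $x$. It does not change if the points $x_j$ are required to avoid a given null set [6]. We say that the *rank condition* holds at $x$ if every matrix in $\partial f(x)$ is surjective. For a surjective matrix $A$ we put

$$A^+=A^T(AA^T)^{-1},\qquad \operatorname{reg}A=|A^+|.$$

Fix a smooth probability density $\eta$ supported in the unit ball, and define the mollifications

$$f_r(x)=\int f(x+rw)\eta(w)\,dw .$$

The matrix $Df_r(x)$ is an average of Jacobians of $f$ over $B(x,r)$. Mollifying and letting $r\to0$ shows that, for an affine map $\Lambda$ with linear part $\Lambda_0$,

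$$\partial(f\circ\Lambda)(z)\subset\partial f(\Lambda z)\,\Lambda_0. \tag{3}$$

When $m=n$, the rank condition gives a Lipschitz inverse [3]. When $m=1$, it gives a direction along which $f$ increases, so the level sets are Lipschitz graphs. For $1<m<n$ it yields openness [12], continuous selections of solutions [1], and approximation by smooth submersions [9]. These results do not determine the solution sets of $f$ itself.

The usual reduction to the case $m=n$ requires a subspace on which all matrices of $\partial f(\bar x)$ are invertible. Bartl and Fabian [2] showed that no such subspace need exist. The following variant of their observation shows that differentiability does not help.

**Example 1.3** (no linear choice of free variables). Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi i/3}$ and

$$D=\{a\mid \tfrac1{20}\le\operatorname{Re}a\le1,\ |\operatorname{Im}a|\le\tfrac32\operatorname{Re}a\}.$$

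Let $\varphi$ be a smooth periodic function whose range is the boundary of $D$. Put

$$\gamma(t)=\int_0^t\varphi(1/\tau)\,d\tau,\qquad f(x)=\sum_{j=1}^3\omega^j\gamma(x_j).$$

Then $f:\mathbb R^3\to\mathbb R^2$ is Lipschitz and everywhere differentiable. The matrices in $\partial f(0)$ have columns $a_j\in\omega^jD$. A line through $0$ meeting $\omega^jD$ makes an angle less than $\pi/3$ with $\mathbb R\omega^j$, and no line does this for all three $j$. Hence the rank condition holds at $0$.

Now let $c$ be a unit vector, with $|c_3|\ge1/\sqrt3$ after a cyclic relabeling. The Jacobian determinant of $x\mapsto(f(x),c\cdot x)$ is

$$c_1\det(a_2,a_3)+c_2\det(a_3,a_1)+c_3\det(a_1,a_2).$$

Take $a_3=1/20$, $a_1=\omega(1\pm\frac32i)$ and $a_2=\omega^2(1\mp\frac32i)$. The last term dominates, and it has opposite signs for the two choices. Both choices occur at points of smoothness arbitrarily near $0$. Thus $(f(x),c\cdot x)$ is not injective near $0$, whatever $c$ is.

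**Semidifferentiability.** We call $f$ *semidifferentiable* on an open set if it is locally Lipschitz there and the limit

$$\lim_{r\downarrow0}\frac{f(x+rw)-f(x)}r$$

exists for every $x$ in the set and every $w$. For locally Lipschitz functions this is equivalent to having a positively homogeneous first-order approximation at each point, in the sense of [5]; see [17]. The approximation need not be strict. The class is closed under sums, products and compositions. It contains the piecewise smooth and the semismooth functions, differences of finite convex functions, and all locally Lipschitz functions that are differentiable or semialgebraic.

In Sect. 2 we show that a semidifferentiable function satisfying the rank condition is a smooth submersion in suitable topological coordinates (Theorem 2.1). We also show that the coordinate change between two such functions obeys an estimate like (2) (Theorem 2.2). In Sect. 3 we derive the implicit function theorem and apply it to (1). We know of no earlier published result giving the manifold structure of the solution sets in this generality. For continuously differentiable constraints, the topological stability of feasible sets is treated in [7], and complementarity constraints are studied in [8].

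Several ingredients of the proof are classical:

- the path method of Moser [11];
- its use with a vector field that is smooth only off a singular set, as in Kuo [10];
- smooth approximation with control of generalized gradients, as in [4];
- Baire's theorem, applied to the set where the conclusion fails, as in Saint Raymond's inverse function theorem [16].

The new step combines them in an induction over all partial smoothings of $f$. It rests on the fact that $f$ is nearly affine on a portion of every closed set, with a linear part that is an average of its Jacobians.

Two questions are not settled here. We do not prove that semidifferentiability can be dropped, and we prove no Lipschitz estimate for the changes of variables.

## 2 Changes of variables under the rank condition

A *gauge* on an open set $W\subset\mathbb R^n$ is a continuous function $\rho:W\to(0,\infty)$. A homeomorphism $\Phi$ of $W$ onto itself is *$\rho$-small* if $|\Phi(x)-x|\le\rho(x)$ for all $x\in W$.

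**Theorem 2.1** (nonsmooth submersion theorem). *Let $\Omega\subset\mathbb R^n$ be open, and let $f:\Omega\to\mathbb R^m$ be semidifferentiable and satisfy the rank condition at every point. Then for every gauge $\rho$ on $\Omega$ there is a $\rho$-small homeomorphism $\Phi$ of $\Omega$ such that $f\circ\Phi$ is a smooth submersion.*

In particular, every nonempty level set of $f$ is homeomorphic to a smooth manifold of dimension $n-m$. If $f$ is a proper map onto an open subset of $\mathbb R^m$, then Ehresmann's theorem, applied to $f\circ\Phi$, shows that $f$ is a locally trivial fiber bundle.

The second result is quantitative. For $\kappa,\mu>0$ put

$$c(\kappa,\mu)=\frac{e^{\kappa\mu}-1}{\mu}.$$

**Theorem 2.2** (comparison of two systems). *Let $K$ be a compact convex set of surjective $m\times n$ matrices, and let $\kappa>\max_{A\in K}\operatorname{reg}A$. Let $f,h:\mathbb R^n\to\mathbb R^m$ be semidifferentiable, with $\partial f(x)\cup\partial h(x)\subset K$ for all $x$. Let $\mu>0$ be a Lipschitz constant for $f-h$. Then there is a homeomorphism $\Phi$ of $\mathbb R^n$ such that*

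$$f(\Phi(x))=h(x)\quad\text{and}\quad|\Phi(x)-x|\le c(\kappa,\mu)\,|f(x)-h(x)|\qquad\text{for all }x. \tag{4}$$

There is no restriction on the product $\kappa\mu$, and $c(\kappa,\mu)\to\kappa$ as $\mu\to0$.

The proofs use four lemmas and a proposition. We first fix some terminology.

**Normalized gauges.** A gauge on $W$ is *normalized* if its extension by zero is $\frac14$-Lipschitz on $\mathbb R^n$. In that case $B(x,\rho(x))\subset W$ for $x\in W$. Every gauge $\rho$ dominates a normalized one, namely $\inf_y\{\rho(y)+\frac14|x-y|\}$, where $\rho=0$ off $W$.

We will also use the following elementary fact without comment. Suppose a locally Lipschitz function $u$ on $W$ has $|Du|\le\mu$ almost everywhere and tends to zero at every boundary point of $W$. Then its extension by zero is $\mu$-Lipschitz on $\mathbb R^n$.

**$\mathcal K$-maps and smoothability.** Let $\mathcal K$ be an open convex set of matrices. A locally Lipschitz function $G$ on $W$ is a *$\mathcal K$-map* if $\partial G(x)\subset\mathcal K$ for all $x\in W$. It is *$\mathcal K$-smoothable on $W$* if, for every gauge $\rho$ on $W$, there is a $\rho$-small homeomorphism $\Phi$ of $W$ such that $G\circ\Phi$ is a smooth $\mathcal K$-map. We call $\mathcal K$ *admissible* if it is bounded and its closure consists of surjective matrices.

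**Lemma 2.3** *Let $\rho$ be a normalized gauge on $W$. For $j=1,2,\dots$ let $\Phi_j$ be a $2^{-j-2}\rho$-small homeomorphism of $W$. Suppose each compact subset of $W$ is fixed pointwise by all but finitely many $\Phi_j$. Then the compositions $\Phi_1\circ\cdots\circ\Phi_j$ are locally independent of $j$ for large $j$, and they define a $\rho$-small homeomorphism of $W$.*

*Proof* For $0<\theta\le1$, the inverse of a $\theta\rho$-small homeomorphism is $\frac43\theta\rho$-small. On $B(x,\rho(x))$ we have $\rho\le\frac54\rho(x)$. Apply to $x$, in any order, finitely many of the maps $\Phi_j^{\pm1}$, using each index at most once. By induction the orbit stays in $B(x,\rho(x))$, because

$$\tfrac43\cdot\tfrac54\sum_j2^{-j-2}<1.$$

As $x$ ranges over a compact set, these balls lie in a compact subset of $W$. Hence both the compositions and their inverses are locally independent of $j$ for large $j$. Their limits are continuous and inverse to each other. $\square$

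In particular, a composition of finitely many sufficiently small homeomorphisms is as small as we please.

**Lemma 2.4** *Let $G$ be locally Lipschitz on $W$. Let $O\subset W$ be open, let $\chi:O\to[0,1]$ be smooth, and let $\rho$ be a normalized gauge on $O$, extended by zero. Then there is a smooth function $\widetilde G$ on $O$ with $|\widetilde G-G|\le\rho$ such that the function*

$$G'=G+\chi(\widetilde G-G)\ \text{ on }O,\qquad G'=G\ \text{ on }W\setminus O$$

*is locally Lipschitz on $W$ and satisfies*

$$\partial G'(x)\subset\operatorname{co}\,\partial G\big(B(x,\rho(x))\big)+\rho(x)\mathbb B\qquad\text{for all }x\in W. \tag{5}$$

*If $G$ is a $\mathcal K$-map and $\rho$ is sufficiently small, then $G'$ is a $\mathcal K$-map.*

*Proof* Put $\sigma=\rho/4$. Take a locally finite smooth partition of unity $(\theta_i)_{i\ge1}$ on $O$ with compact supports. Let $G_i$ be a mollification of $G$ with radius at most $\min_{\operatorname{supp}\theta_i}\sigma$, and so small that

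$$|G_i-G|\,(1+|\nabla\theta_i|+|\nabla\chi|)\le2^{-i}\sigma\quad\text{on }\operatorname{supp}\theta_i.$$

Set $\widetilde G=\sum\theta_iG_i$. At almost every $y\in O$,

$$DG'=(1-\chi)DG+\sum_i\chi\theta_iDG_i+\sum_i(G_i-G)\otimes\nabla(\chi\theta_i),$$

and therefore

$$DG'(y)\in\operatorname{co}\,\partial G\big(B(y,\sigma(y))\big)+\sigma(y)\mathbb B. \tag{6}$$

The difference $G'-G$ is continuous on $W$ and vanishes off $O$. Its derivative on $O$ is bounded near each point of $W$. So it is locally Lipschitz on $W$, and its derivative is zero almost everywhere off $O$. Thus (6) holds almost everywhere in $W$.

Now let $y\to x$. For $x\in O$ we get (5) from $\sigma(x)<\rho(x)$. For $x\notin O$ we get it from the upper semicontinuity of $\partial G$.

If $G$ is a $\mathcal K$-map, upper semicontinuity gives a locally uniform positive value of $\rho(x)$ for which the right side of (5) lies in $\mathcal K$. This proves the last assertion. $\square$

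The next lemma converts smoothability, which carries no estimate, into the estimate (4).

**Lemma 2.5** *Let $\mathcal K$ be admissible, and let $\kappa>\kappa_0:=\sup_{\mathcal K}\operatorname{reg}$. Let $G$ and $H$ be $\mathcal K$-maps on $W$ such that $u=G-H$, extended by zero, is $\mu$-Lipschitz on $\mathbb R^n$, where $\mu>0$. Suppose $G$ and $H$ are $\mathcal K$-smoothable on $V=\{u\ne0\}$. Then there is a homeomorphism $\Phi$ of $\mathbb R^n$, equal to the identity off $V$, such that*

$$G\circ\Phi=H\ \text{ on }W,\qquad|\Phi(x)-x|\le c(\kappa,\mu)|u(x)|.$$

*Proof* Let $L=\sup_{A\in\mathcal K}|A|$ and $0<\theta<1/\mu$. Choose $\theta|u|$-small homeomorphisms $\Phi_G,\Phi_H$ of $V$ such that $\widetilde G=G\circ\Phi_G$ and $\widetilde H=H\circ\Phi_H$ are smooth $\mathcal K$-maps. The ball $B(x,\theta|u(x)|)$ lies in $V$. Hence

$$|\widetilde G-\widetilde H|\le(1+2L\theta)|u|\quad\text{on }V.$$

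For $0\le t\le1$ put $g_t=(1-t)\widetilde H+t\widetilde G$. By convexity $Dg_t\in\mathcal K$, so

$$\xi_t=-(Dg_t)^+(\widetilde G-\widetilde H)$$

is a smooth vector field on $V$. It satisfies $|\xi_t|\le\kappa_1|u|$, where $\kappa_1=\kappa_0(1+2L\theta)$.

Consider a trajectory $x_t$ of this field, starting at any time and running in either direction. Along it, $|u(x_t)|$ has logarithmic derivative at most $\kappa_1\mu$ in absolute value. The trajectory is therefore bounded and stays away from the complement of $V$. So it exists for all $t\in[0,1]$.

Let $\Theta$ be the resulting diffeomorphism of $V$ from time $0$ to time $1$. Since $g_t(x_t)$ is constant, $\widetilde G\circ\Theta=\widetilde H$. From

$$|\dot x_t|\le\kappa_1\big(|u(x_0)|+\mu|x_t-x_0|\big)$$

we see that $\Theta$ is $c(\kappa_1,\mu)|u|$-small. The same holds for $\Theta^{-1}$.

Set $\Phi=\Phi_G\circ\Theta\circ\Phi_H^{-1}$, so that $G\circ\Phi=H$ on $V$. The inverses of $\Phi_G$ and $\Phi_H$ are $\theta(1-\theta\mu)^{-1}|u|$-small. The composition of an $a|u|$-small map with a $b|u|$-small map is $(a+b+ab\mu)|u|$-small. Since $c(\kappa_0,\mu)<c(\kappa,\mu)$, both $\Phi$ and $\Phi^{-1}$ are $c(\kappa,\mu)|u|$-small once $\theta$ is small enough.

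These bounds show that $\Phi$ and $\Phi^{-1}$ extend continuously by the identity off $V$. On $W\setminus V$ we already have $G=H$. $\square$

Semidifferentiability enters the argument through the following lemma.

**Lemma 2.6** *Let $f$ be a semidifferentiable $\mathcal K$-map on an open set $\Omega$. Let $Z$ be a nonempty relatively closed subset of $\Omega$, and let $\varepsilon>0$. Then there are an open ball $U\subset\Omega$ meeting $Z$ and a matrix $A\in\mathcal K$ such that $f-A$ is $\varepsilon$-Lipschitz on $Z\cap U$.*

*Proof* We work in a small open ball about a point of $Z$, with $f$ being $L$-Lipschitz on the ball of twice the radius. Put

$$q_r(x,w)=\frac{f(x+rw)-f(x)}r,\qquad b_r(x)=\frac{f_r(x)-f(x)}r.$$

Then

$$b_r(x)=\int q_r(x,w)\eta(w)\,dw,\qquad Df_r(x)=-\int q_r(x,w)\otimes\nabla\eta(w)\,dw.$$

Both are continuous in $x$. By dominated convergence, both have limits as $r\downarrow0$ at every $x$.

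Fix $\delta>0$. For large $j$, let $Z_j$ be the set of points $z\in Z$ in our ball such that

$$|b_r(z)-b_{r'}(z)|+|Df_r(z)-Df_{r'}(z)|\le\delta\quad\text{for all }r,r'\in(0,1/j].$$

These sets are relatively closed, and they cover the part of $Z$ in the ball. By Baire's theorem, one of them contains $Z\cap U$ for some open ball $U$ centered at a point $z_0\in Z$.

Put $b=b_{1/j}(z_0)$ and $A=Df_{1/j}(z_0)$. Then $A\in\mathcal K$ by convexity. After shrinking $U$, continuity of $b_{1/j}$ and $Df_{1/j}$ gives

$$|b_r(z)-b|\le2\delta,\qquad|Df_r(z)-A|\le2\delta\qquad(z\in Z\cap U,\ 0<r\le1/j). \tag{7}$$

Let $R\ge1$, and shrink $U$ again so that $R\operatorname{diam}U\le1/j$. For distinct $z,z'\in Z\cap U$ take $r=R|z'-z|$. The function $Df_r$ is $ML/r$-Lipschitz, where $M=\int|\nabla\eta|$. Since $f=f_r-rb_r$, (7) yields

$$|f(z')-f(z)-A(z'-z)|\le\Big(4\delta R+2\delta+\frac{ML}R\Big)|z'-z|.$$

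Choosing first $R$ large and then $\delta$ small makes the factor at most $\varepsilon$. $\square$

**Proposition 2.7** *Let $\mathcal K$ and $\mathcal K'$ be admissible, with $\operatorname{cl}\mathcal K\subset\mathcal K'$. Then a semidifferentiable $\mathcal K$-map $f$ on an open set $\Omega$ is $\mathcal K'$-smoothable on every open subset of $\Omega$.*

*Proof* Let $L$ and $\kappa_0$ be the suprema of $|A|$ and of $\operatorname{reg}A$ over $\mathcal K'$. Fix $\varepsilon>0$ such that

$$\mathcal K+3\varepsilon\mathbb B\subset\mathcal K',\qquad4\varepsilon\kappa_0\le1. \tag{8}$$

We will always apply Lemma 2.5 with $\mathcal K'$ and $\mu=2L$, so its constant $c$ is the same throughout.

A *modification* of $f$ on an open set $W\subset\Omega$ is a pair $(G,E)$ with these properties:

- $G$ is a $\mathcal K$-map on $W$;
- $E$ is relatively closed in $W$, and $G=f$ on $E$;
- $G$ is smooth on $W\setminus E$.

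A modification restricts to a modification on any open subset of $W$.

Call an open set $U\subset\Omega$ *good* if, for every open $W\subset U$ and every modification $(G,E)$ on $W$, the function $G$ is $\mathcal K'$-smoothable on $W$. Open subsets of good sets are good. Since $(f,W)$ is a modification on $W$, it suffices to prove that $\Omega$ is good.

*Step 1: removing singular points that lie in a good set.* Let $U$ be good, and let $(G,E)$ be a modification on an open set $W\subset\Omega$. Let $T\subset E$ be relatively closed in $W$, with $E\setminus T\subset U$. We claim that for every gauge $\rho$ on $W$ there is a $\rho$-small homeomorphism $\Phi$ of $W$, equal to the identity off $U$, such that $(G\circ\Phi,T)$ is a modification.

Put $O=W\setminus T$. The set $E\cap O$ is closed in $O$ and contained in $U$. Choose a smooth $\chi:O\to[0,1]$ that equals $1$ near $E\cap O$ and vanishes off $U$. Apply Lemma 2.4 with a sufficiently small gauge to obtain a $\mathcal K$-map $G'$ with $c|G-G'|\le\rho$.

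The function $G'$ is smooth on $O$. Indeed, it equals $\widetilde G$ near $E\cap O$, and both $G$ and $\widetilde G$ are smooth on the rest of $O$. Also $G'=G=f$ on $T$. Thus $(G',T)$ is a modification.

The difference $G-G'$ is bounded by a normalized gauge on $O$, so its extension by zero is $2L$-Lipschitz. The set $V=\{G\ne G'\}$ lies in $U\cap O$. On $V$, the function $G'$ is smooth, and $G$ is $\mathcal K'$-smoothable because $U$ is good. Lemma 2.5 gives the required $\Phi$, with $G\circ\Phi=G'$.

*Step 2: the union $\Omega_0$ of all good sets is good.* Let $(G,E)$ be a modification on $W\subset\Omega_0$, and let $\rho$ be a normalized gauge on $W$. Cover $W$ by a locally finite sequence of good sets $U_j\subset W$. Put

$$E_j=E\setminus(U_1\cup\dots\cup U_j),\qquad G_0=G.$$

Repeated use of Step 1 gives modifications $(G_j,E_j)$ with $G_j=G_{j-1}\circ\Phi_j$. Here $\Phi_j$ is $2^{-j-2}\rho$-small and equals the identity off $U_j$.

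By Lemma 2.3, the infinite composition $\Phi$ is a $\rho$-small homeomorphism of $W$. Near any given point, $G\circ\Phi$ equals $G_j$ for all large $j$, and that point lies outside $E_j$ for large $j$. Hence $G\circ\Phi$ is a smooth $\mathcal K$-map.

*Step 3: $\Omega_0=\Omega$.* Suppose that $Z=\Omega\setminus\Omega_0$ is nonempty, and take $U$ and $A\in\mathcal K$ from Lemma 2.6. We will show that $U$ is good. This is a contradiction, since $U$ meets $Z$.

Let $(G,E)$ be a modification on an open set $W\subset U$, and put $T=E\cap Z$. By Steps 1 and 2, an arbitrarily small change of variables reduces us to the case $E=T$. So $G$ is smooth off $T$, and $G=f$ on $T$. We may assume that $T\ne\emptyset$. Let $\rho$ be any normalized gauge on $W$. We use two further changes of variables.

(a) *Making $G$ nearly linear around $T$.* By Kirszbraun's theorem, the restriction of $f-A$ to $T$ has an $\varepsilon$-Lipschitz extension to $\mathbb R^n$. Apply Lemma 2.4 to this extension, with $O=\mathbb R^n\setminus\operatorname{cl}T$ and $\chi=1$. We obtain an extension $\psi$ that is smooth off $\operatorname{cl}T$ and whose generalized Jacobians all have norm less than $2\varepsilon$.

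Put $g=A+\psi$ and $d=\operatorname{dist}(\cdot,T)$. Both $g$ and $G$ are $\mathcal K'$-maps on $W$, and they agree on $T$. If $d(x)<\rho(x)$, then the ball $B(x,\rho(x))\subset W$ contains a nearest point of $T$. Therefore

$$|g(x)-G(x)|\le2L\,d(x)\quad\text{whenever }d(x)<\rho(x). \tag{21a}$$

The function $\ell=\log(\rho/d)$ is locally Lipschitz on $W\setminus T$, with $|\nabla\ell|\le1/(4\rho)+1/d$ almost everywhere. Lemma 2.4 provides a smooth $\tilde\ell$ on $W\setminus T$ with

$$|\tilde\ell-\ell|\le1,\qquad|\nabla\tilde\ell|\le\frac1{2\rho}+\frac2d.$$

Take a smooth $\beta:\mathbb R\to[0,1]$ with $\beta=0$ on $(-\infty,1]$, $\beta=1$ on $[2,\infty)$, and $|\beta'|\le2$. Let $\delta=\min\{1,\varepsilon/(12L)\}$, and define

$$\chi=\beta(\delta\tilde\ell)\ \text{ on }W\setminus T,\qquad\chi=1\ \text{ on }T.$$

Since $\ell\to\infty$ at the points of $T$, we have $\chi=1$ on an open set $N$ with $T\subset N\subset W$. In particular $\chi$ is smooth on $W$.

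At a point of $W\setminus T$ where $\chi\ne0$ we have $\tilde\ell>1$, and hence $d<\rho$. At such a point $|\nabla\chi|\le6\delta/d$. By (21a),

$$|g-G|\,|\nabla\chi|\le\varepsilon,\qquad\chi\,|g-G|\le2L\rho\quad\text{on }W.$$

Put $G_1=G+\chi(g-G)$. This function is smooth off $T$ and equals $g$ on $N$. Off $T$,

$$DG_1=(1-\chi)DG+\chi Dg+(g-G)\otimes\nabla\chi\in\mathcal K+3\varepsilon\mathbb B.$$

By (8), $G_1$ is a $\mathcal K'$-map on $W$. The difference $G-G_1$ tends to zero at the boundary of $W$. The set where it is nonzero avoids $T$, so both functions are smooth there. Lemma 2.5 gives a $2cL\rho$-small homeomorphism $\Phi_1$ of $W$ with $G\circ\Phi_1=G_1$.

(b) *Smoothing around $T$.* Choose a smooth $\chi_1:W\to[0,1]$ that equals $1$ near $T$ and whose support in $W$ is contained in $N$. Apply Lemma 2.4 to $\psi$ on $\mathbb R^n$, with $O=W$ and cutoff $\chi_1$. We obtain a function $\psi'$ on $\mathbb R^n$ with these properties:

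- $\psi'$ is smooth on $W$;
- its generalized Jacobians have norm less than $2\varepsilon$;
- $\psi'=\psi$ off the support of $\chi_1$, and $|\psi'-\psi|\le\rho$ on $W$.

The function $G_2=G_1+\psi'-\psi$ equals $A+\psi'$ on $N$, and it equals $G_1$ off the support of $\chi_1$. Hence it is a smooth $\mathcal K'$-map on $W$.

By (8), the functions $A^+\psi$ and $A^+\psi'$ are $\frac12$-Lipschitz. By the contraction principle,

$$P=I+A^+\psi\quad\text{and}\quad P'=I+A^+\psi'$$

are homeomorphisms of $\mathbb R^n$ with $2$-Lipschitz inverses. Moreover $AP=g$ and $AP'=A+\psi'$. Thus $\Phi_2=P^{-1}\circ P'$ satisfies

$$g\circ\Phi_2=A+\psi',\qquad|\Phi_2(x)-x|\le2\kappa_0|\psi'(x)-\psi(x)|.$$

The homeomorphism $\Phi_2$ is the identity off $N$, so it maps $N$ onto $N$. It follows that $G_1\circ\Phi_2=G_2$ on $W$.

We have shown that $G\circ\Phi_1\circ\Phi_2$ is a smooth $\mathcal K'$-map, where $\Phi_1$ is $2cL\rho$-small and $\Phi_2$ is $2\kappa_0\rho$-small. Since $\rho$ was arbitrary, $G$ is $\mathcal K'$-smoothable on $W$. Hence $U$ is good, and the proof is complete. $\square$

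*Proof of Theorem 2.2.* Choose admissible sets $\mathcal K$ and $\mathcal K'$ with $K\subset\mathcal K$, $\operatorname{cl}\mathcal K\subset\mathcal K'$ and $\sup_{\mathcal K'}\operatorname{reg}<\kappa$. By Proposition 2.7, both $f$ and $h$ are $\mathcal K'$-smoothable on $\{f\ne h\}$. Apply Lemma 2.5 with $W=\mathbb R^n$. $\square$

*Proof of Theorem 2.1.* We may assume that $\rho$ is normalized. By upper semicontinuity, there is a locally finite cover of $\Omega$ by open sets $U_l$ with compact closures in $\Omega$, with the following property. For each $l$, there is a compact convex set $K_l$ of surjective matrices that contains $\partial f(x)$ for all $x$ near $\operatorname{cl}U_l$. Choose $\varepsilon_l>0$ and admissible sets with

$$K_l+\varepsilon_l\mathbb B\subset\mathcal K_l,\qquad\operatorname{cl}\mathcal K_l\subset\mathcal K_l'.$$

Let $(\theta_i)$ be a smooth partition of unity with $\operatorname{supp}\theta_i\subset U_i$. For radii $r_i$ to be chosen, put

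$$G_j=f+\sum_{i\le j}\theta_i(f_{r_i}-f),\qquad 0\le j\le\infty.$$

Each $\operatorname{supp}\theta_i$ meets only finitely many $U_l$. Take $r_i$ so small that, for each of these $l$,

$$Df_{r_i}\in K_l,\qquad|f_{r_i}-f|\,|\nabla\theta_i|\le2^{-i}\varepsilon_l\quad\text{on }U_l\cap\operatorname{supp}\theta_i.$$

By the product rule, $DG_j\in K_l+\varepsilon_l\mathbb B$ almost everywhere on $U_l$. So every $G_j$ is a semidifferentiable $\mathcal K_l$-map on $U_l$.

The difference $G_{j-1}-G_j$ has compact support in $U_j$. Proposition 2.7 and Lemma 2.5, applied on $U_j$, give a homeomorphism $\Phi_j$ that is the identity off $U_j$ and satisfies

$$G_{j-1}\circ\Phi_j=G_j,\qquad|\Phi_j(x)-x|\le c_j\,\theta_j(x)\,|f_{r_j}(x)-f(x)|.$$

The constant $c_j$ depends only on $\mathcal K_j'$. We may therefore also require $r_j$ to be so small that $\Phi_j$ is $2^{-j-2}\rho$-small.

By Lemma 2.3, the infinite composition $\Phi$ is a $\rho$-small homeomorphism of $\Omega$. The function $f\circ\Phi=G_\infty=\sum_i\theta_if_{r_i}$ is smooth, and its derivative is everywhere surjective. $\square$

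## 3 Implicit functions and generalized equations

We now restore the parameter. Let $\partial_xf(\bar p,\bar x)$ be the set of $m\times n$ matrices $A$ such that $[\,B\ \ A\,]\in\partial f(\bar p,\bar x)$ for some $B$. The following theorem is the counterpart of Theorem 1.1 for solutions that are not isolated.

**Theorem 3.1** (implicit function theorem without uniqueness). *Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^m$ be semidifferentiable around $(\bar p,\bar x)$ and $\bar x$, respectively, with $h(\bar x)=f(\bar p,\bar x)$. Assume that every matrix in*

$$K=\operatorname{co}\big(\partial_xf(\bar p,\bar x)\cup\partial h(\bar x)\big)$$

*is surjective. Let*

$$\kappa>\max_{A\in K}\operatorname{reg}A,\qquad\mu>\widehat{\operatorname{lip}}_x(f-h;(\bar p,\bar x)).$$

*Then there is a homeomorphism $(p,x)\mapsto(p,\Phi_p(x))$ of $\mathbb R^d\times\mathbb R^n$ fixing $(\bar p,\bar x)$ such that, for all $(p,x)$ near $(\bar p,\bar x)$,*

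$$f(p,\Phi_p(x))=h(x),\qquad|\Phi_p(x)-x|\le c(\kappa,\mu)\,|f(p,x)-h(x)|. \tag{9}$$

*Proof* Translate so that $(\bar p,\bar x)=0$ and $h(0)=0$. Write $z=(p,x)$, and regard $h$ as a function of $z$. Put $\sigma=1/\max_K\operatorname{reg}$. Choose $\mu_1$ and $\varepsilon>0$ with

$$\widehat{\operatorname{lip}}_x(f-h;0)<\mu_1,\qquad\mu_1+2\varepsilon\le\mu,\qquad\sigma-3\varepsilon>1/\kappa.$$

Rescaling $p$ does not affect the statement, so we may assume that $f$ is $\varepsilon$-Lipschitz in $p$ near $0$. On a small ball about $0$, the function $f-h$ is then $(\mu_1+\varepsilon)$-Lipschitz. On this ball the Jacobians of $f$ and $h$ lie within $2\varepsilon$ of $\{[\,0\ \ A\,]\mid A\in K\}$.

Fix $A_0\in K$ and put $a(z)=A_0x$. For any $\delta>0$ there is a smooth $\chi$ with values in $[0,1]$, supported in this ball and equal to $1$ near $0$, such that $|z|\,|\nabla\chi(z)|\le\delta$. A slowly varying function of $\log|z|$ will do. Define on the whole space

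$$f^\sharp=a+\chi(f-a),\qquad h^\sharp=a+\chi(h-a).$$

The functions $f-a$, $h-a$ and $f-h$ are $O(|z|)$. For small $\delta$, the terms containing $\nabla\chi$ therefore contribute at most $\varepsilon$ to the derivatives of $f^\sharp$, $h^\sharp$ and $f^\sharp-h^\sharp$. In particular $f^\sharp-h^\sharp$ is $\mu$-Lipschitz.

Consider the semidifferentiable functions

$$z\mapsto(\sigma p,f^\sharp(z)),\qquad z\mapsto(\sigma p,h^\sharp(z)).$$

Their generalized Jacobians lie in the compact convex set

$$\left\{\begin{pmatrix}\sigma I&0\\0&A\end{pmatrix}\ \middle|\ A\in K\right\}+3\varepsilon\mathbb B.$$

Every matrix in this set is surjective, with $\operatorname{reg}\le(\sigma-3\varepsilon)^{-1}<\kappa$. Apply Theorem 2.2 to these two functions. The resulting homeomorphism preserves $p$, because their first components agree. It fixes $0$ by (4). Near $0$ we have $\chi=1$, and (4) becomes (9). $\square$

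If $h$ is a first-order approximation of $f(\bar p,\cdot)$ at $\bar x$, then (9) gives $\Phi_{\bar p}(x)=x+o(|x-\bar x|)$. In the setting of Theorem 3.1, the solution sets of the system and of its approximation thus correspond under a homeomorphism tangent to the identity. The approximation does not have to be strict.

**Corollary 3.2** (parametrization of all solutions). *Let $f$ be semidifferentiable around $(\bar p,\bar x)$, and let $\bar y=f(\bar p,\bar x)$. Suppose every matrix in $\partial_xf(\bar p,\bar x)$ is surjective. Then there is a homeomorphism*

$$(p,y,t)\mapsto(p,s(p,y,t))$$

*from a neighborhood of $(\bar p,\bar y,0)$ in $\mathbb R^d\times\mathbb R^m\times\mathbb R^{n-m}$ onto a neighborhood of $(\bar p,\bar x)$. It satisfies $s(\bar p,\bar y,0)=\bar x$ and*

$$f(p,s(p,y,t))=y,\qquad|s(p,y,t)-s(\bar p,y,t)|\le c\,|f(p,s(\bar p,y,t))-y|. \tag{10}$$

*One may take $c=c(\kappa,\mu)$, with any $\kappa$ and $\mu$ allowed in Theorem 3.1 for $h=f(\bar p,\cdot)$.*

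*Proof* Put $h=f(\bar p,\cdot)$. By (3), $\partial h(\bar x)\subset\partial_xf(\bar p,\bar x)$. Choose $A\in\partial h(\bar x)$. Apply Theorem 3.1, with no parameter, to $h$ and the affine model $\bar y+A(x-\bar x)$. After an affine change of coordinates, this gives a local homeomorphism $(y,t)\mapsto s_0(y,t)$ with

$$s_0(\bar y,0)=\bar x,\qquad h(s_0(y,t))=y.$$

Next apply Theorem 3.1 to $f$ and $h$. By (9), $\Phi_{\bar p}$ is the identity near $\bar x$. The function $s(p,y,t)=\Phi_p(s_0(y,t))$ has the required properties. $\square$

Consequently, for an arbitrary set $C\subset\mathbb R^m$ containing $\bar y$, the solution sets of $f(p,x)\in C$ near $\bar x$ are locally homeomorphic to $C\times\mathbb R^{n-m}$, by a homeomorphism depending continuously on $p$. If $D_xf$ exists and is continuous, then $\mu$ can be arbitrarily small. The constant in (10) is then arbitrarily close to $\operatorname{reg}D_xf(\bar p,\bar x)$, as in Robinson's estimate.

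Surjectivity of $\partial_xf$ is more than one should ask of a system that includes inequalities. When $F$ has convex graph, it can be replaced by Robinson's constraint qualification [13], imposed on each linearization.

**Theorem 3.3** (generalized equations with convex graph). *In (1), let $f$ be semidifferentiable around $(\bar p,\bar x)$, where $\bar x\in S(\bar p)$. Let $\operatorname{gph}F$ be a closed convex set of dimension $\ell$. Suppose that*

$$0\in\operatorname{int}\bigcup_x\big(f(\bar p,\bar x)+A(x-\bar x)+F(x)\big)\quad\text{for every }A\in\partial_xf(\bar p,\bar x). \tag{11}$$

*Then there is a homeomorphism $(p,t)\mapsto(p,s(p,t))$ from a neighborhood of $(\bar p,0)$ in $\mathbb R^d\times M$ onto a neighborhood of $(\bar p,\bar x)$ in $\operatorname{gph}S$. Here $M$ is either $\mathbb R^{\ell-m}$ or a closed half-space of it with $0$ on its boundary. For some constant $c$,*

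$$|s(p,t)-s(\bar p,t)|\le c\,|f(p,s(\bar p,t))-f(\bar p,s(\bar p,t))|.$$

*Proof* Let $Q=\operatorname{gph}F$, and let $X$ be its affine hull, regarded as an $\ell$-dimensional Euclidean space. Write $w=(x,y)\in X$, and put

$$\bar w=(\bar x,-f(\bar p,\bar x)),\qquad g(p,w)=f(p,x)+y.$$

Near the reference point, the map $(p,x)\mapsto(p,x,-f(p,x))$ is a homeomorphism from $\operatorname{gph}S$ onto

$$\{(p,w)\mid w\in Q,\ g(p,w)=0\}.$$

By (3), every element of $\partial_wg(\bar p,\bar w)$ is the restriction to $X-\bar w$ of a linear map

$$\Lambda_A(x',y')=Ax'+y',\qquad A\in\partial_xf(\bar p,\bar x).$$

Condition (11) says that $0\in\operatorname{int}\Lambda_A(Q-\bar w)$. In particular these restrictions are surjective. If $\bar w$ is in the relative interior of $Q$, the result follows from Corollary 3.2, applied to $g$ at the value $0$.

Otherwise, let $\gamma+1$ be the Minkowski functional of $Q$ in $X$ about a relative interior point. Then $\gamma$ is finite and convex, $Q=\{\gamma\le0\}$, and $\gamma(\bar w)=0$. Every subgradient $v\in\partial\gamma(\bar w)$ is nonzero and satisfies $v\cdot(w-\bar w)\le0$ on $Q$.

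The function $(g,\gamma)$ is semidifferentiable. Its partial generalized Jacobian in $w$ consists of pairs $(\Lambda_A,v)$. Suppose that

$$\lambda^T\Lambda_A+\tau v^T=0\quad\text{on }X-\bar w.$$

After a change of sign we may assume that $\tau\ge0$. Then $\lambda^T\Lambda_A\ge0$ on $Q-\bar w$, and (11) forces $\lambda=0$. Since $v\ne0$, we also have $\tau=0$. So all these pairs are surjective.

Apply Corollary 3.2 to $(g,\gamma)$, restrict the values to $\{0\}\times(-\infty,0]$, and take the $x$-component. In both cases the stated estimate follows from (10), because

$$g(p,w)-g(\bar p,w)=f(p,x)-f(\bar p,x). \qquad\square$$

Finally we return to variational inequalities. Let $m=n$, and let $F=N_C$ be the normal cone mapping of a nonempty closed convex set $C$. Write $\Pi$ for the projection onto $C$. It is semidifferentiable whenever $C$ is semialgebraic, for example a polyhedron, a second-order cone or the semidefinite cone.

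**Theorem 3.4** (solution graphs of variational inequalities). *In (1) with $F=N_C$, let $\bar x\in S(\bar p)$, and let $f$ be continuously differentiable around $(\bar p,\bar x)$. Let $\Pi$ be semidifferentiable around $\bar z=\bar x-f(\bar p,\bar x)$. Suppose that the matrix*

$$\big[\,D_pf(\bar p,\bar x)\qquad D_xf(\bar p,\bar x)Q+I-Q\,\big] \tag{12}$$

*is surjective for every $Q\in\partial\Pi(\bar z)$. Then a neighborhood of $(\bar p,\bar x)$ in $\operatorname{gph}S$ is homeomorphic to an open subset of $\mathbb R^d$.*

*Proof* Consider Robinson's normal map [15],

$$g(p,z)=f(p,\Pi(z))+z-\Pi(z).$$

It is semidifferentiable around $(\bar p,\bar z)$. The matrices (12) form a compact convex set containing every limit of Jacobians of $g$ taken at points where $\Pi$ is differentiable. Hence this set contains $\partial g(\bar p,\bar z)$.

Apply Corollary 3.2 with $(p,z)$ as the unknown and with no parameter. It shows that $g^{-1}(0)$ is a topological manifold of dimension $d$ near $(\bar p,\bar z)$. The map $(p,z)\mapsto(p,\Pi(z))$ is a homeomorphism from this manifold onto a neighborhood of $(\bar p,\bar x)$ in $\operatorname{gph}S$. Its inverse is given by $z=x-f(p,x)$. $\square$

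The hypothesis of Theorem 3.4 holds if $D_pf(\bar p,\bar x)$ is surjective. It also holds if all the matrices $D_xf(\bar p,\bar x)Q+I-Q$ are invertible. In general it allows both blocks of (12) to lose rank, so $S$ need not be single-valued.

## References

1. Arutyunov, A.V., Zhukovskiy, S.E.: Smoothing procedure for Lipschitzian equations and continuity of solutions. *J. Optim. Theory Appl.* **199**, 112–142 (2023)
2. Bartl, D., Fabian, M.: Can Pourciau's open mapping theorem be derived from Clarke's inverse mapping theorem easily? *J. Math. Anal. Appl.* **497**, 124858 (2021)
3. Clarke, F.H.: On the inverse function theorem. *Pac. J. Math.* **64**, 97–102 (1976)
4. Czarnecki, M.-O., Rifford, L.: Approximation and regularization of Lipschitz functions: convergence of the gradients. *Trans. Am. Math. Soc.* **358**, 4467–4520 (2006)
5. Dontchev, A.L., Rockafellar, R.T.: Robinson's implicit function theorem and its extensions. *Math. Program.* **117**, 129–147 (2009)
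6. Fabian, M., Preiss, D.: On the Clarke's generalized Jacobian. *Rend. Circ. Mat. Palermo (2) Suppl.* **14**, 305–307 (1987)
7. Guddat, J., Jongen, H.Th., Rückmann, J.: On stability and stationary points in nonlinear optimization. *J. Aust. Math. Soc. Ser. B* **28**, 36–56 (1986)
8. Jongen, H.Th., Rückmann, J.-J., Shikhman, V.: On stability of the feasible set of a mathematical problem with complementarity problems. *SIAM J. Optim.* **20**, 1171–1184 (2009)
9. Kondo, K.: Approximations of Lipschitz maps via Ehresmann fibrations and Reeb's sphere theorem for Lipschitz functions. *J. Math. Soc. Japan* **74**, 521–548 (2022)
10. Kuo, T.-C.: On $C^0$-sufficiency of jets of potential functions. *Topology* **8**, 167–171 (1969)
11. Moser, J.: On the volume elements on a manifold. *Trans. Am. Math. Soc.* **120**, 286–294 (1965)
12. Pourciau, B.H.: Analysis and optimization of Lipschitz continuous mappings. *J. Optim. Theory Appl.* **22**, 311–351 (1977)
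13. Robinson, S.M.: Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13**, 497–513 (1976)
14. Robinson, S.M.: Strongly regular generalized equations. *Math. Oper. Res.* **5**, 43–62 (1980)
15. Robinson, S.M.: Normal maps induced by linear transformations. *Math. Oper. Res.* **17**, 691–714 (1992)
16. Saint Raymond, J.: Local inversion for differentiable functions and the Darboux property. *Mathematika* **49**, 141–158 (2002)
17. Shapiro, A.: On concepts of directional differentiability. *J. Optim. Theory Appl.* **66**, 477–487 (1990)
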